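\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist{itemsep=2pt,topsep=4pt}

\title{Online Bin Packing at Ratio $1.578+\varepsilon$, with a Proof by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Martin recently lowered the upper bound on the asymptotic competitive ratio of online bin packing to $1.5782147437\ldots$. The proof tunes the table of the Advanced Harmonic algorithm by computer search and certifies $402$ scenarios by exact knapsack computations. We give a short, self-contained proof of a slightly stronger bound that needs no computer: for every $\varepsilon>0$, a deterministic online algorithm uses at most $(1.578+\varepsilon)\,\OPT+O_\varepsilon(1)$ bins. The algorithm is a stripped-down form of Advanced Harmonic with finer size classes. It postpones no decisions and never matches items by their exact sizes. Its proportions are given by formulas, which for all items up to $1/6$ sample one nonincreasing function. The weights of these items then have a linear bound, so no knapsack problem has to be solved and three cases suffice. The price is a large additive constant.
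\end{abstract}

\section{Introduction}

An online bin packing algorithm receives items with sizes in $(0,1]$ and places each one, permanently and before seeing the next, in a bin of capacity one. Its asymptotic competitive ratio is at most $R$ if it always uses at most $R\cdot\OPT+O(1)$ bins, where $\OPT$ is the offline optimum. Balogh, B\'ek\'esi, D\'osa, Epstein and Levin showed that no deterministic algorithm has ratio below $1.54278$ \cite{lower}, and that their algorithm Advanced Harmonic has ratio at most $1.57829$ \cite{AH}. Martin \cite[Theorem 3.2]{Martin} improved the upper bound to $1.5782147437\ldots$ by re-tuning the proportions of Advanced Harmonic. That proof is a computation: in each of $402$ scenarios, a linear program supplies weights for $212$ size classes, and an exact knapsack search finds the heaviest bin.

This paper proves the bound, with room to spare, by choosing the proportions so that there is nothing to search. It contributes three things.

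\begin{enumerate}
\item \textbf{The upper bound, by hand.} For every positive multiple $m$ of $6$ we give a deterministic algorithm of ratio at most $1.578\cdot m/(m-1)$ (Theorem~\ref{thm:main}). For $m=12000$ this is below $1.57814$ (Corollary~\ref{cor:main}). The proof quotes no earlier result, and all of its arithmetic is in the text.
\item \textbf{A simpler algorithm.} Items are rounded up and grouped into containers on a fixed cyclic schedule, and containers are paired greedily (Section~\ref{sec:prelim}). The temporary and declared containers of \cite{AH} and its Best Fit rule on exact sizes are not needed.
\item \textbf{Proportions from one function.} For an item size $s\le 1/6$, we allow $sF(js)$ containers with at least $j$ places per item, where $F$ is a fixed nonincreasing function. Feasibility becomes an estimate of a Riemann sum of $F$ (Lemma~\ref{lem:rates}). The weight of a bin is then controlled by counting its items above $1/6$ (Lemma~\ref{lem:surplus}).
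\end{enumerate}

The scope of the result is as follows. Martin states the bound for a tuned table on the $212$ classes of \cite{AH}. We prove the resulting bound on the competitive ratio of the problem, in the same model and for all inputs, with our own classes and proportions; we claim nothing about that particular table. Our algorithm has up to $m^3$ classes, and its additive constant, while independent of the input, is very large. The separate results of \cite{Martin} on lower-bound constructions are not treated here.

\section{Preliminaries}\label{sec:prelim}

\subsection{Items and pieces}

Fix a positive multiple $m$ of $6$ and put $\lambda=m/(m-1)$. The \emph{grid} is the set of multiples of $m^{-3}$ in $(0,1]$. We convert the items online into \emph{pieces} whose sizes lie on the grid.

An item larger than $m^{-2}$ becomes a piece by rounding its size up to the grid. The remaining items are put by Next Fit into \emph{packets} of capacity $1/m$: a new packet is started whenever the item does not fit in the current one. Each packet is a piece of size $1/m\le 1/6$, released at the moment it is started. An online packing of the pieces is therefore an online packing of the items.

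Rounding multiplies a size by less than $1+1/m\le\lambda$, and every packet except the last is filled to more than $1/m-1/m^2=1/(\lambda m)$. The total size of the items is at most $\OPT$, so
\begin{equation}\label{eq:volume}
\text{the total size of the pieces is at most }\lambda\,\OPT+1 .
\end{equation}
Here and below $\OPT$ refers to the original items. The numbers $\frac12,\frac13,\frac14,\frac16$ lie on the grid, so an item exceeds one of them exactly when its piece does. We call a size \emph{huge} if it exceeds $\frac12$, \emph{medium} if it lies in $(\frac13,\frac12]$, and \emph{small} otherwise.

\subsection{Containers and their weights}

The containers and weights of this subsection are those of \cite{AH}, without the special treatment of items above $1/3$.

A \emph{rate table} assigns to each grid size $s$, with $k=\lfloor 1/s\rfloor$, rational numbers
\begin{equation}\label{eq:table}
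1\ge n_1(s)\ge\dots\ge n_k(s)\ge 0\qquad\text{with}\qquad n_1(s)+\dots+n_k(s)\ge 1 .
\end{equation}
We put $n_{k+1}(s)=0$ and omit $s$ when it is clear. The rate $n_j$ is the number of containers with \emph{at least} $j$ places that we allow per piece. The proportions in the sense of \cite{AH} are $(n_j-n_{j+1})/n_1$. Fix a positive integer $L$ such that every $Ln_j(s)$ is an integer. The table defines an algorithm with two rules.

\emph{Pieces into containers.} A container for size $s$ has some number $j\le k$ of places, each for one piece of size $s$. Its \emph{volume} $js$ is reserved as soon as it is opened. For each $s$, fix a list in which each $j\in\{1,\dots,k\}$ occurs $L(n_j-n_{j+1})$ times. A new piece of size $s$ takes a free place in a container for size $s$ if there is one. Otherwise it opens a container whose number of places is the next entry of the list, read cyclically.

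\emph{Containers into bins.} A container is \emph{positive} if its volume exceeds $\frac12$ and \emph{negative} otherwise. It is \emph{lone} if it is the only container in its bin. A new container joins the earliest lone container of the opposite sign for which the two volumes sum to at most $1$. If there is none, it goes into a new bin.

Write $\ALG$ for the number of bins used. For $x\in[0,\frac12)$ and $\delta\in[0,1]$, define the weight $g(z)$ of a container of volume $z$ and the weight $w(s)$ of a piece of size $s$ by
\[
g(z)=\begin{cases}
\delta & \text{if } z\le x,\\
1-\delta & \text{if } \frac12<z<1-x,\\
1 & \text{otherwise,}
\end{cases}
\qquad\qquad
w(s)=\sum_{j=1}^{k}(n_j-n_{j+1})\,g(js).
\]

\begin{lemma}[weights]\label{lem:weights}
For every input there is an $x\in[0,\frac12)$ such that, for every $\delta\in[0,1]$, $\ALG$ is at most the total weight of the pieces plus $Lm^3$.
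\end{lemma}

\begin{proof}
In the final packing, let $1-x$ be the least volume of a lone positive container, with $x=0$ if there is none. Every lone negative container has volume above $x$. Otherwise it would fit with a lone positive container, and the later of the two would not have gone into a new bin. Thus every lone container has weight $1$. A bin with two containers has weight at least $\delta+(1-\delta)=1$. So $\ALG$ is at most the total weight of the containers.

One pass through the list for size $s$ provides $L\sum_j j(n_j-n_{j+1})=L\sum_j n_j\ge L$ places, in containers of total weight $Lw(s)$. If there are $N$ pieces of size $s$, at most $N/L+1$ passes are begun. Since $w(s)\le n_1\le 1$, their containers weigh at most $Nw(s)+L$. Now sum over the $m^3$ grid sizes.
\end{proof}

\section{The upper bound}

\subsection{Choosing the proportions}

We use four constants; all decimals in their definitions and in the formulas below are exact:
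\[
R=1.578,\qquad d=1.211,\qquad c=0.912,\qquad \tau=0.4485 .
\]
The \emph{profile} $F$ on $[0,1]$ is given by $F(0)=R$ and
\[
F(z)=\begin{cases}
\min\bigl\{R,\ \max\{d,\ 0.9/z-1.5\}\bigr\} & \text{if } 0<z\le\tau,\\
c & \text{if } z>\tau .
\end{cases}
\]
It is nonincreasing, equals $R$ on $[0,0.29]$, and equals $d$ on $[\frac13,\tau]$. With $k=\lfloor1/s\rfloor$, the rates are
\begin{equation}\label{eq:rates}
\begin{array}{ll}
n_1=1 & \text{if } s>\frac12,\\[4pt]
n_1=\max\{\frac12,\ 0.422+c(\frac12-s)\},\quad n_2=1-n_1\qquad & \text{if } \frac13<s\le\frac12,\\[4pt]
n_1=sF(s),\quad n_2=\dots=n_k=b_k & \text{if } \frac16<s\le\frac13,\\[4pt]
n_j=sF(js)\quad (1\le j\le k) & \text{if } s\le\frac16,
\end{array}
\end{equation}
where $b_3=0.30275$, $b_4=0.229$ and $b_5=0.19$. Every medium size has $n_1\le0.574$ and $n_2\ge0.426$. In the third row,
\begin{equation}\label{eq:bk}
b_k\le \frac{d}{k+1}<ds\le sF(s).
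\end{equation}

\begin{lemma}[feasibility]\label{lem:rates}
The rates \eqref{eq:rates} form a rate table.
\end{lemma}

\begin{proof}
The rates are rational and lie in $[0,1]$. They are nonincreasing in $j$: for small sizes this follows from \eqref{eq:bk} and the monotonicity of $F$. It remains to show $\sum_j n_j\ge1$, which is clear for $s>\frac13$.

For $\frac16<s\le\frac13$ we have $0.9-1.5s\ge0.4>R/4$, so $n_1\ge\min\{Rs,\,0.9-1.5s\}\ge R/(k+1)$. The sum is therefore at least $R/(k+1)+(k-1)b_k$. This equals $1$, $1.0026$ and $1.023$ for $k=3,4,5$.

For $s\le\frac16$, put $q=1/s$, so that $k=\lfloor q\rfloor$. We need $\sum_{j=1}^kF(j/q)\ge q$. Counting the terms with $j/q\le 1$, $j/q\le\tau$ and $j/q\le0.29$ gives
\[
\sum_{j=1}^kF(j/q)\ \ge\ c(q-1)+(d-c)(\tau q-1)+(R-d)(0.29q-1)\ \ge\ 1.15\,q-R,
\]
which is at least $q$ when $q\ge11$. For $6\le q<11$, bound the first four terms from below as follows, and all later terms by $c$.
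\begin{center}
\begin{tabular}{lccccl}
\toprule
Range of $q$ & $F(1/q)$ & $F(2/q)$ & $F(3/q)$ & $F(4/q)$ & The sum is at least\\
\midrule
$[6,\,6.7)$ & $R$ & $0.45q-1.5$ & $c$ & $c$ & $3.726+0.45q$\\
$[6.7,\,7)$ & $R$ & $1.515$ & $d$ & $c$ & $7.04$\\
$[7,\,8)$ & $R$ & $R$ & $d$ & $c$ & $8.015$\\
$[8,\,8.92)$ & $R$ & $R$ & $d$ & $c$ & $8.927$\\
$[8.92,\,11)$ & $R$ & $R$ & $d$ & $d$ & $1.93+0.912k$\\
\bottomrule
\end{tabular}
\end{center}
The entries use $2/7<0.29$, $3/6.7<\tau$ and $4/8.92<\tau$. In every row the sum exceeds $q$. For the first row this holds because $0.55\cdot6.7<3.726$, and for the last because $1.93+0.912k>k+1$ when $k\le10$.
\end{proof}

From now on the rates are \eqref{eq:rates}. Let $s$ be small, and let $j$ be the least index with $js>x$; note that $j\le k$, since $ks>\frac12$. Containers with fewer than $j$ places have weight $\delta$, and all others have weight at most $1$. Hence
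\begin{equation}\label{eq:tail}
w(s)\le\delta n_1+(1-\delta)n_j .
\end{equation}
We always have $n_1\le Rs$. If $x\le\tau$, we also have $n_j\le sF(x)$: either $n_j=sF(js)$ and $F$ is nonincreasing, or $n_j=b_k<ds\le sF(x)$. Therefore
\begin{equation}\label{eq:linear}
w(s)\le\bigl(\delta R+(1-\delta)F(x)\bigr)\,s\qquad\text{for all small $s$ and all $x\le\tau$.}
\end{equation}

\subsection{Three scenarios}

Given a number $D$, call $w(s)-Ds$ the \emph{surplus} of a piece of size $s$. The surplus of a set of items is the total surplus of the pieces obtained by rounding those of its items that exceed $m^{-2}$.

\begin{lemma}[surplus]\label{lem:surplus}
For every $x\in[0,\frac12)$ there are $\delta\in[0,1]$ and $D\in[0,R]$ such that pieces of size at most $\frac16$ have surplus at most $0$, and every set of items that fits in one bin has surplus at most $R-D$.
\end{lemma}

\begin{proof}
In the first two cases $x\le\tau$, and we take $D=\delta R+(1-\delta)F(x)\le R$. By \eqref{eq:linear}, no small piece then has positive surplus. A bin holds at most two items above $\frac13$, and at most one of them is huge. For $s>\frac13$ write
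\[
y=\tfrac12-s,\qquad e(s)=w(s)+Dy,
\]
so that the surplus of the piece is $e(s)-D/2$. In these two cases it therefore suffices to prove
\begin{equation}\label{eq:goal}
e(s)+D/2\le R\qquad\text{and}\qquad e(s)+e(s')\le R
\end{equation}
for all $s>\frac13$ and all medium $s'$. Huge sizes have $y<0$, and medium sizes have $0\le y<\frac16$.

\medskip\noindent\emph{Case 1: $x\le\frac13$.} Take $\delta=0.211$. Then $1.288\le D\le 0.333+0.789F(x)$. We show that $e(s)\le R/2=0.789$ for all $s>\frac13$, which implies \eqref{eq:goal}.

Let $s$ be huge. If $s<1-x$, then $e(s)\le w(s)=0.789$. Otherwise $s\ge\frac23$, and $e(s)\le1-D/6<0.789$.

Let $s$ be medium, so that $s>x$. If $w(s)\le\frac12$, then $e(s)\le\frac12+R/6=0.763$. This covers the sizes with $n_1=\frac12$. It also covers those with $2s<1-x$, for which
\[
w(s)=n_1-\delta n_2\le0.574-0.211\cdot0.426<\tfrac12 .
\]
The remaining sizes have $y\le x/2$ and $w(s)=0.422+cy$, so $e(s)\le0.422+(c+D)x/2$. Since $xF(x)\le\max\{dx,\,0.9-1.5x\}$ and $x\le\frac13$,
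\[
(c+D)x\ \le\ 1.245x+0.789\,xF(x)\ \le\ \max\{2.201x,\ 0.7101+0.0615x\}\ \le\ 0.734 .
\]
Thus $e(s)\le0.422+0.367=0.789$.

\medskip\noindent\emph{Case 2: $\frac13<x\le\tau$.} Here $F(x)=d$, so $D=d+0.367\delta$. Put $t=\frac12-x\in[0.0515,\frac16)$ and choose $\delta$ so that $\delta=Dt$, namely $\delta=dt/(1-0.367t)$. This is increasing in $t$, and its values at the endpoints give
\[
0.0635\le\delta\le0.215 .
\]

Every huge size has $e(s)\le1-\delta$. Indeed, if $s<1-x$ then $w(s)=1-\delta$, and otherwise $y\le-t$ and $e(s)\le1-Dt$.

A medium size $s>x$ has $y<t$ and $w(s)=n_1$, so $e(s)\le0.574+\delta$. A medium size $s\le x$ has $w(s)=n_2+\delta(n_1-n_2)=1-\delta-(1-2\delta)n_1$, so
\[
e(s)\le1-\delta-(1-2\delta)(0.422+cy)+Dy .
\]
The right side increases with $y$, because $D>c$. At $y=\frac16$ it equals $0.426+0.148\delta+D/6$, which is at most $0.628+0.21\delta$. Since $0.79\delta>0.05$ and $\delta\le0.215$, both kinds of medium size satisfy
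\[
e(s)\le0.578+\delta\qquad\text{and}\qquad e(s)\le0.789 .
\]
The first bound gives \eqref{eq:goal} for a huge size together with a medium one. The second gives it for one or two medium sizes. For a huge size alone, $1-\delta+D/2=1.6055-0.8165\delta<R$.

\medskip\noindent\emph{Case 3: $x>\tau$.} Take $\delta=0$ and $D=c$, so that $R-D=0.666$. For $s\le\frac16$, inequality \eqref{eq:tail} gives $w(s)\le sF(js)=cs$. For $\frac16<s\le\frac13$ it gives $w(s)\le b_k$, since $j\ge2$.

A medium size has $w(s)=n_2$. This is immediate if $s\le x$, and if $s>x$ then $\frac12-s<0.0515$ and $n_1=n_2=\frac12$. Moreover $n_2\le0.578-c(\frac12-s)=cs+0.122$. A huge size has $w(s)=1$. Using $b_3-c/4=0.07475$, $b_4-c/5=0.0466$ and $b_5-c/6=0.038$, we obtain these bounds.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Size & $(0,\frac16]$ & $(\frac16,\frac14]$ & $(\frac14,\frac13]$ & $(\frac13,\frac12]$ & $(\frac12,1]$\\
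\midrule
Surplus at most & $0$ & $0.047$ & $0.075$ & $0.122$ & $0.544$\\
\bottomrule
\end{tabular}
\end{center}
Rounding does not move an item between these ranges. A bin holds at most five items above $\frac16$, so without a huge item its surplus is at most $5\cdot0.122<0.666$. If it has a huge item, the other items have total size below $\frac12$. Those among them that exceed $\frac16$ are either a single medium item, or at most two small items, of which at most one exceeds $\frac14$. Either way they contribute at most $0.122=0.075+0.047$, and the surplus of the bin is at most $0.544+0.122=0.666$.
\end{proof}

\subsection{The theorem}

\begin{theorem}\label{thm:main}
Let $m$ be a positive multiple of $6$. On every input, the deterministic online algorithm of Section~\ref{sec:prelim} with the rates \eqref{eq:rates} satisfies
\[
\ALG\le1.578\cdot\frac{m}{m-1}\cdot\OPT+C_m,
\]
where $C_m$ depends only on $m$.
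\end{theorem}

\begin{proof}
The algorithm is well defined by Lemma~\ref{lem:rates}. Take $x$ from Lemma~\ref{lem:weights}, and then $\delta$ and $D$ from Lemma~\ref{lem:surplus}. The total weight of the pieces is $D$ times their total size, plus their total surplus. Packets have surplus at most $0$. Grouping the other pieces by the bins of an optimal packing of the items shows that the total surplus is at most $(R-D)\,\OPT$. By \eqref{eq:volume},
\[
\ALG\le D(\lambda\,\OPT+1)+(R-D)\,\OPT+Lm^3\le\lambda R\,\OPT+R+Lm^3 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
For every $\varepsilon>0$, some deterministic online bin packing algorithm has asymptotic competitive ratio at most $1.578+\varepsilon$. In particular, the algorithm with $m=12000$ has ratio less than $1.57814<1.5782147437$.
\end{corollary}

\begin{proof}
The ratio is at most $1.578+1.578/(m-1)$, and $1.578/11999<0.00014$.
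\end{proof}

\section{The mechanism}

This section explains the design; the proof does not depend on it.

\subsection{Why exact sizes are not needed}

Take the rates $n_1,n_2$ of a size just above $\frac13$. An optimal bin may hold such an item together with a huge item that just fails to fit with it after rounding. This bin has weight about $1+n_1$. In Case~3, a bin with an item just above $\frac12$, an item just above $\frac13$ and small items of total size nearly $\frac16$ is charged about $1+n_2+c/6$. Since $n_1+n_2=1$, the two charges average to $\frac32+c/12$.

If the smallest items are packed in bins of their own, then $c\ge1$ and the average is at least $19/12$. This is the barrier of Ramanan, Brown, Lee and Lee \cite{RBLL}. The algorithms of \cite{HvS,AH} attack the first bin, by looking at exact sizes and postponing decisions on medium items. We attack only the second. All small pieces, packets included, go partly into negative containers, and with $c=0.912$ the average drops to $1.576$.

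\subsection{Why the profile has three levels}

Negative containers are costly when no partner arrives, and the cap $F\le R$ lets the size of the items pay for them. With only the levels $R$ and $c$, sizes just above $\frac17$ would be infeasible, since $2R+4c<7$. The middle level repairs this by admitting some containers of volume just above $\frac37$. Its height $d=2-R/2$ is what sizes just above $\frac14$ need in any case. The arc from $R$ down to $d$ is limited by bins with two medium items, which \cite{Martin} identifies as a bottleneck of Advanced Harmonic. Here they amount to the inequality $(c+D)x\le0.734$ in Case~1.

\section{Related work and prior art}

\emph{Upper bounds.} Packing by size classes goes back to the Harmonic algorithm of Lee and Lee \cite{LL}. Their paper and that of Ramanan et al.\ \cite{RBLL} set aside fixed fractions of some classes for bins shared with other classes. Seiden \cite{Seiden} unified these algorithms in the Super Harmonic framework and reached $1.58889$. Heydrich and van Stee \cite{HvS} passed $19/12$ with ratio $1.5813$, and were followed by \cite{AH} and \cite{Martin}. These last four analyses all solve knapsack-type problems by computer. Our algorithm is not a Super Harmonic algorithm, because its smallest items share bins with other classes and a class may use more than two kinds of container. Its ratio bound lies above the floor of $1.5762$ that \cite{HvS} proves for its own framework.

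\emph{What is borrowed.} The closest earlier work is \cite{AH}. From it we take positive and negative containers, several container types per class, and containers of the smallest items that share bins with other classes (also known as red sand). Lemma~\ref{lem:weights} is the simple case of its weight argument, re-proved here; that argument has precursors in \cite{Seiden,HvS}. Setting the parameters of small classes automatically appears in \cite{HvS}. Rounding, grouping very small items, and comparing weights with a multiple of size are standard devices. What we have not found in earlier work is the choice of the cumulative rates $n_j$ as samples of one profile, the resulting linear bound \eqref{eq:linear}, and the observation that a ratio below $1.5782$ needs neither exact sizes nor postponement.

\section{Open problems}

\begin{enumerate}
\item \textbf{The best rate table.} Our constants were chosen to keep the proof short. What is the least ratio that the algorithm of Section~\ref{sec:prelim} can approach, and how much would postponement then add?
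\item \textbf{Few classes.} Is there an equally short proof for a table with a few dozen classes and a moderate additive constant?
\end{enumerate}

\end{document}
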